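# Goodness-of-fit Test for Generalized Functional Linear Models with Sparsely Observed Predictors: Root-$n$ Power and the Complex Growth of the Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model checking for Generalized Functional Linear Models (GFLMs) when each bounded predictor curve is measured, with error, at a random number $N$ of uniformly distributed times. The laws of the curves and errors are unknown, the link is analytic, and the parameter set is compact. Let $\varrho$ be the Nevanlinna order of the link, and let $P(N\ge k)=k^{-(a+o(1))k}$ with $a>0$. If $a\varrho<2$, a projection-averaging test with finite-sample level detects departures of order $n^{-1/2}$ in every bounded nonlinear direction, under a regularity condition on the predictor law. If $a\varrho>2$, no valid test detects such departures when the response is binary and the predictor and error laws are least favourable. For Poisson $N$ we find the exact worst-case critical mean. The logit model has root-$n$ power at every positive mean, the probit model has it above an explicit constant and not below it, and the complementary log-log model admits no polynomial rate.

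**Keywords:** Generalized functional linear models; Model checking; Sparse functional data; Projection averaging; Nevanlinna order

## 1. Introduction

The GFLM of James (2002) and Müller and Stadtmüller (2005) relates a scalar response $Y$ to a curve $X\in L^2[0,1]$ through

$$
\mathbb E\{Y\mid X\}=F(\eta_\theta),\qquad \eta_\theta=\alpha+\int_0^1X(t)\beta(t)\,dt, \tag{1}
$$

where $F$ is a known link and $\theta=(\alpha,\beta)$ lies in a set $\Theta$. We test

$$
H_0:\ \text{(1) holds a.s. for some }\theta\in\Theta
$$

against the omnibus alternative $H_1$ that no such $\theta$ exists.

For vector predictors, standard tools are residual-marked empirical processes (Stute, 1997) and their averages over projections (Escanciano, 2006). García-Portugués et al. (2014) and Cuesta-Albertos et al. (2019) adapted projections to the functional linear model. Chen et al. (2025), whose work is our starting point, proposed a projection-averaging $U$-statistic for the GFLM and showed consistency against fixed alternatives.

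These tests need whole curves. Yet the example that motivates Chen et al. (2025), predicting survival from a bilirubin trajectory, provides only a few noisy readings per patient. Methods for sparse data often rely on a Gaussian model or on imputed curves (James, 2002; Yao et al., 2005; Petrovich et al., 2022), and tests applied to imputed curves can lose their level (Tekbudak et al., 2019). Recent optimality theory for sparse data treats linear regression (Yan and Yao, 2026) and tests for the mean function (Patilea and Saidi, 2026). Ray Choudhury et al. (2026) study the related problem of logistic regression with missing covariates.

The closest ideas come from measurement error and panel data. Stefanski (1989) connected unbiased estimation under normal errors with entire functions, and Huang and Wang (2001) reweighted logistic estimating equations to make them correctable. Cesa-Bianchi et al. (2010) estimated analytic functions without bias from a random number of noisy copies, whose law the learner chooses. We use both reweighting and this last device. Chamberlain (2010) showed that root-$n$ inference in binary panels depends on the link. Bonhomme (2012) and Dhaene and Weidner (2023) constructed exact and approximate moment conditions free of latent effects.

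This paper determines which GFLMs can be checked at the root-$n$ rate from sparse data, apart from boundary cases. The law of the number of visits stays fixed as $n$ grows. With $a$ and $\varrho$ as in the abstract, there are three main findings.

1. Root-$n$ omnibus testing is possible if $a\varrho<2$ and impossible if $a\varrho>2$.
2. For Poisson visits, the critical mean number of visits is an explicit multiple of a growth constant $\tau(F)$. This constant is $0$ for the logit link, $1/4$ for the probit link and $\infty$ for the complementary log-log link.
3. If $F$ is meromorphic, omits a value, and $a\varrho>2$, the best polynomial exponent lies between $1/(a\varrho)$ and $2/(2+a\varrho)$. For the logit link it equals the latter.

Our test keeps its level for every bounded predictor law, and its local power needs one regularity condition on that law. The impossibility results concern binary responses and a least favourable error law. They cover all tests, even those that know the true parameter.

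Section 2 constructs the test. Section 3 gives its properties and the lower bounds, and Section 4 applies them to standard links. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Testing the generalized functional linear model from sparse observations

### 2.1. The basic idea and test statistic

We observe $n$ independent copies of $O=(Y,N,(T_j,W_j)_{j\le N})$, where $W_j$ measures $X(T_j)$.

**Assumption 1.** $N$ is independent of $(X,Y)$, and its law does not depend on $n$. Given $(X,Y,N)$, the pairs $(T_j,W_j)$ are independent, $T_j$ is uniform on $[0,1]$, and

$$
\mathbb E\{W_j\mid T_j,X,Y,N\}=X(T_j),\qquad \mathbb E\{W_j^2\mid T_j,X,Y,N\}\le M^2 .
$$

Moreover, $\mathbb EY^2\le M_Y^2$. The constants $M$ and $M_Y\ge1$ are known.

Thus $|X|\le M$, but the curves need not be smooth, and the error law may depend on the curve and the response.

Let $\mathcal H=\mathbb R\times H^1[0,1]$, with $\|\theta\|^2=\alpha^2+\int(\beta^2+\beta'^2)$.

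**Assumption 2.** $F$ is real analytic on $\mathbb R$ with $F'>0$, and $\Theta$ is a compact subset of $\mathcal H$.

For example, $\Theta$ may be a closed ball of $\mathbb R\times H^2[0,1]$. Assumptions 1 and 2 are in force throughout.

Let $K_t$ be the reproducing kernel of $H^1[0,1]$, and put

$$
Z=\Big(1,\int_0^1X(t)K_t\,dt\Big),\qquad Z_j=(1,W_jK_{T_j}),\qquad \kappa^2=1+M^2\sup_t\|K_t\|^2 .
$$

Then $\eta_\theta=\langle\theta,Z\rangle$. Given $(X,Y,N)$, the $Z_j$ are independent with mean $Z$ and second moment at most $\kappa^2$. Write

$$
b=\max_\Theta\|\beta\|_{L^2},\qquad I=\big\{u\in\mathbb R:|u|\le\kappa\max_\Theta\|\theta\|\big\},
$$

and fix a constant $s>Mb$.

For a residual $e$, average the square of $\mathbb E\{e\langle\gamma_1,Z\rangle\cdots\langle\gamma_d,Z\rangle\}$ over independent white-noise directions $\gamma_1,\dots,\gamma_d$. The result is $\|\mathbb E\{eZ^{\otimes d}\}\|^2$, the squared norm in the Hilbert tensor product $\mathcal H^{\otimes d}$. This is projection averaging with monomials in place of half-space indicators. Monomials suit sparse data because products over distinct visits estimate them without bias.

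The residual $Y-F(\eta_\theta)$ must also be estimated. If $F=A/B$ with $B>0$, we may use $YB(\eta_\theta)-A(\eta_\theta)$ instead and expand it in powers of $\int X\beta$. To allow approximate quotients, let $(A_m,B_m)_{m\ge0}$ be entire functions that are real on $\mathbb R$, and define

$$
c_{m,k}=\max_I\frac{M_Y|B_m^{(k)}|+|A_m^{(k)}|}{k!},\qquad
e_m=\max_I|FB_m-A_m|+\sum_{k>m}c_{m,k}s^k .
$$

The sequence is *admissible* if $\inf_m\min_IB_m>0$, $\sup_m\|B_m\|_{C^3(I)}<\infty$ and $e_m\to0$.

Let $n_k=\#\{i:N_i\ge k\}$. When $n_{k+d}\ge1$, set

$$
\widehat U_{k,d}(\beta)=\frac1{n_{k+d}}\sum_{i:N_i\ge k+d}\Big\{\prod_{j=d+1}^{d+k}\beta(T_{ij})W_{ij}\Big\}Z_{i1}\otimes\cdots\otimes Z_{id}.
$$

Define $\widehat V_{k,d}(\beta)$ in the same way, with the additional factor $Y_i$. For each $d\ge1$ with $n_d\ge1$, let $m=m(d)$ attain

$$
v_{n,d}=\min_{m:\,n_{m+d}\ge1}\Big\{e_m+\sum_{k=0}^m\frac{c_{m,k}s^k}{\sqrt{n_{k+d}}}\Big\},
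$$

and put

$$
\widehat S_d(\theta)=\sum_{k=0}^m\frac{B_m^{(k)}(\alpha)\widehat V_{k,d}(\beta)-A_m^{(k)}(\alpha)\widehat U_{k,d}(\beta)}{k!}.
$$

The test statistic is

$$
T_n=\min_{\theta\in\Theta}\sum_{d\ge1:\,n_d\ge1}\frac{\|\widehat S_d(\theta)\|^2}{2^d\kappa^{2d}v_{n,d}^2}. \tag{2}
$$

At level $q\in(0,1)$, we reject $H_0$ when $T_n>1/q$.

### 2.2. Representation of the link

A *representation* of $F$ is a pair of entire functions $(A,B)$ with $B\not\equiv0$ and $FB=A$ on $\mathbb R$. With $\inf\emptyset=\infty$, define

$$
\begin{aligned}
\varrho(F)&=\inf\{p>0:\text{some representation has }|A(z)|+|B(z)|=O(e^{|z|^p})\},\\
\tau(F)&=\inf\{\tau>0:\text{some representation has }|A(z)|+|B(z)|=O(e^{\tau|z|^2})\}.
\end{aligned}
$$

A meromorphic function has Nevanlinna order at most $p$ if and only if it is a quotient of entire functions of order at most $p$ (Hayman, 1964, Chapter 1). Hence $\varrho=\varrho(F)$ is the order of the meromorphic continuation of $F$ to $\mathbb C$, and it is infinite if there is no such continuation.

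Every representation yields a constant admissible sequence with the same growth. To see this, take real or imaginary parts of the Taylor coefficients so that $B\not\equiv0$ remains. Then cancel the finitely many zeros of $B$ in $I$, which are also zeros of $A$, and change sign if needed. For any link, $B_m=1$ with best polynomial approximations $A_m$ of degree $m$ is also admissible.

For the logit and log links we also use the classical Padé polynomials (Baker and Graves-Morris, 1996)

$$
P_m(z)=\sum_{k=0}^m\Big(\prod_{i<k}\frac{m-i}{2m-i}\Big)\frac{z^k}{k!},
$$

which satisfy

$$
e^zP_m(-z)-P_m(z)=\frac{(-1)^mz^{2m+1}}{(2m)!}\int_0^1x^m(1-x)^me^{zx}\,dx .
$$

Take $A_m=P_m$, with $B_m(z)=P_m(-z)$ for the log link and $B_m(z)=P_m(z)+P_m(-z)$ for the logit link. The coefficients of $P_m$ are dominated by those of $e^{z/2}$ and converge to them. After replacing finitely many pairs by $(0,1)$, the sequence is therefore admissible, and

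$$
c_{m,k}\le C/k!,\qquad e_m\le C^mm^{-2m}\quad(m\ge1). \tag{3}
$$

## 3. Asymptotic properties

We begin with the null hypothesis and fixed alternatives.

**Theorem 1.** *Use any admissible sequence. Under $H_0$, $P(T_n>1/q)\le q$ for every $n$. If $N$ has unbounded support, then $P(T_n>1/q)\to1$ under every fixed law in $H_1$.*

For local power, fix the law of $X$, a parameter $\theta_0\in\Theta$ and a functional $g$ with $|g|\le1$. Write $\eta_0=\eta_{\theta_0}$, and let $P_\delta$ satisfy Assumption 1 with

$$
\mathbb E\{Y\mid X\}=F\{\eta_0+\delta g(X)\}.
$$

Call $g$ *nonlinear* if it is outside the $L^2(P_X)$-closure of $\{\eta_\theta:\theta\in\mathcal H\}$. For $0<\gamma\le1/2$, a sequence of tests *attains the rate* $n^{-\gamma}$ if

$$
\lim_{c\to\infty}\liminf_{n\to\infty}P_{cn^{-\gamma}}(\text{reject})=1 .
$$

Let $\Gamma=\mathbb E\{Z\otimes Z\}$, viewed as an operator on $\mathcal H$.

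**Assumption 3.** There is $L<\infty$ with the following property. For every $f$ with finite $C^2$ norm on $\{z\in\mathcal H:\|z\|\le\kappa\}$, there is $\theta_f\in\mathcal H$ such that $\mathbb E\{f(Z)Z\}=\Gamma\theta_f$ and $\|\theta_f\|\le L\|f\|_{C^2}$.

**Remark 1.** Assumption 3 says that the best linear predictor of a smooth functional has its coefficient in $\mathcal H$. It holds whenever $X$ has finite rank, as in Example 2 of Chen et al. (2025). It also holds for every bounded process with independent centred cosine scores, whatever their variances.

Put $\pi_k=P(N\ge k)$. We say that $N$ has *tail index* $a\in[0,\infty)$ if $\pi_k=k^{-(a+o(1))k}$. Negative binomial laws have $a=0$, and Poisson laws have $a=1$. The Conway–Maxwell–Poisson law $P(N=k)\propto\nu^k/(k!)^a$ has index $a$.

**Theorem 2.** *In each case below there is an admissible sequence for which the test (2) attains the stated rate for every $\theta_0\in\Theta$, every predictor law satisfying Assumption 3, and every nonlinear $g$.*

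*(a) If $N$ has tail index $a$, $\varrho<\infty$ and $a\gamma\varrho<1$, the rate is $n^{-\gamma}$. In particular, it is $n^{-1/2}$ when $a\varrho<2$.*

*(b) If $N$ is Poisson with mean $\nu>2\tau(F)M^2b^2$, and $s$ is close enough to $Mb$, the rate is $n^{-1/2}$.*

*(c) For the logit and log links with tail index $a\ge2$, the rate is $n^{-\gamma}$ for every $\gamma<2/(2+a)$.*

The lower bounds hold in the following part of the model.

**Assumption 4.** (a) $Y\in\{0,1\}$, and $F(\eta_0)$ is bounded away from $0$ and $1$.

(b) Given $(T_j,X,Y,N)$, $W_j=\pm M$ with probabilities $\{M\pm X(T_j)\}/(2M)$.

(c) $\|X\|_\infty\le M_0<M$, and $X=X^0+U\phi$ for a fixed $\phi$ with $\int\beta_0\phi=1$. Given $X^0$, the variable $U$ lies in a fixed interval $J_0$, where its density is bounded between two positive constants.

Assumptions 3 and 4 are compatible. Both hold for $X=U\phi$ with $U$ uniform on a short interval around zero. When $\beta_0\ne0$, both also hold for infinite cosine series with sufficiently small independent centred uniform scores.

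Let $\mathcal N$ consist of the laws obtained from $P_0$ by reweighting $X$ with a density $1+f(X)$, where $|f|\le1/2$. All of them satisfy $H_0$ with the same $\theta_0$ and the same error law. Define

$$
\operatorname{Adv}_n(\delta)=\sup_{\text{tests}}\Big\{P_\delta(\text{reject})-\sup_{P\in\mathcal N}P(\text{reject})\Big\}.
$$

Any level-$q$ test has power at most $q+\operatorname{Adv}_n(\delta)$ at $P_\delta$. Put

$$
G(x)=\mathbb Ex^N,\qquad \Lambda=\frac{\|\phi\|_{L^2}^2}{M^2-M_0^2}.
$$

**Theorem 3.** *Suppose that Assumption 4 holds and $G$ is entire. If $\limsup_n\operatorname{Adv}_n(cn^{-1/2})>0$ for some $c>0$ and some $g$, then $F$ has a representation with*

$$
|A(z)|^2+|B(z)|^2\le C\,G\{1+\Lambda(|z|+C)^2\},\qquad z\in\mathbb C. \tag{4}
$$

*Consequently, $\operatorname{Adv}_n(cn^{-1/2})\to0$ for all $c$ and $g$ in each of the following cases:*

*(a) $N$ has tail index $a>0$, and $a\varrho>2$;*

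*(b) $N$ is Poisson with mean $\nu<2\tau(F)/\Lambda$.*

Thus root-$n$ power in a single direction forces the link to continue meromorphically to the whole plane, although the data involve its values only on a bounded interval. For Poisson visits, the constants in Theorems 2 and 3 match.

**Corollary 1.** *Let $0<F<1$ and $b>0$, let $N$ be Poisson with mean $\nu$, and put*

$$
\nu^*=2\tau(F)M^2b^2 .
$$

*If $\nu>\nu^*$, one level-$q$ test attains the rate $n^{-1/2}$ for all $\theta_0\in\Theta$, all predictor laws satisfying Assumption 3 and all nonlinear $g$. If $\nu<\nu^*$, there are a $\theta_0\in\Theta$, such a predictor law and an error law for which every level-$q$ test has power at most $q+o(1)$ at $P_{cn^{-1/2}}$, for all $c$ and $g$.*

The next theorem measures the loss beyond the boundary.

**Theorem 4.** *Suppose that Assumption 4 holds and $N$ has tail index $a>0$. Suppose also that $F$ is entire, or is meromorphic on $\mathbb C$ and omits a value. If*

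$$
\frac{2}{2+a\varrho}<\gamma\le\frac12,
$$

*then $\liminf_n\operatorname{Adv}_n(cn^{-\gamma})=0$ for all $c$ and $g$. Hence no level-$q$ test attains the rate $n^{-\gamma}$. When $\varrho=\infty$, this applies to every $\gamma\in(0,1/2]$.*

**Remark 2.** Rough curves can take the place of the two-point errors. Let $0<F<1$ and $g=g_0(\eta_0)$ with $g_0$ bounded and continuous. Then the power bounds of Theorems 3 and 4 persist for error-free measurements $W_j=X(T_j)$, provided that the predictor law under the alternative may depend on $n$.

## 4. Examples

Among the standard links, only the probit link $\Phi$ lies on the boundary $a\varrho=2$ for Poisson visits.

**Proposition 1.** $\tau(\Phi)=1/4$.

The unweighted residual $Y-\Phi(\eta_\theta)$ has growth constant $1/2$. The weight $e^{\eta_\theta^2/4}$ halves it, and no weight does better.

**Example 1.** Let $N$ be Poisson with mean $\nu$. In the table, positive statements hold under Assumption 3, and negative statements hold in the worst case described above.

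| Link | $F(z)$ | $\varrho$ | $\tau(F)$ | Conclusion |
|---|---|---|---|---|
| Logit | $(1+e^{-z})^{-1}$ | $1$ | $0$ | root-$n$ for every $\nu>0$ |
| Log | $e^z$ | $1$ | $0$ | root-$n$ for every $\nu>0$ |
| Probit | $\Phi(z)$ | $2$ | $1/4$ | root-$n$ if $\nu>M^2b^2/2$, not if $\nu<M^2b^2/2$ |
| Complementary log-log | $1-\exp(-e^z)$ | $\infty$ | $\infty$ | no polynomial rate for any $\nu$ |
| Cauchit | $\frac12+\frac1\pi\arctan z$ | $\infty$ | $\infty$ | not root-$n$ for any $\nu$ |

**Example 2.** Take the logit link, which omits the value $0$, and a visit law with tail index $a>0$. Under Assumptions 3 and 4, Theorems 2 and 4 show that for every nonlinear $g$ the supremum of attainable exponents is exactly

$$
\min\Big\{\frac12,\ \frac2{2+a}\Big\}.
$$

Under-dispersed visit counts therefore leave the exponent unchanged up to $a=2$ and reduce it afterwards, whatever their mean.

## 5. Discussion

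The logit, probit and complementary log-log links look alike on the real line, but they fall into three different regimes under Poisson sampling. The $k$th Taylor term of a residual is estimated from subjects with at least $k$ visits. The Taylor coefficients must therefore decay quickly enough to offset the rarity of those subjects. Theorem 3 shows that no other procedure avoids this requirement.

The test (2) is designed to establish rates. Its calibration is conservative and its minimization need not be convex. We have not studied it numerically, and the differences between links may emerge only in large samples. The lower bounds do not cover a fixed smooth predictor law with Gaussian errors, and Theorem 4 excludes a rate along a subsequence of sample sizes.

Several cases remain open. These are root-$n$ testing at $\nu=\nu^*$ or at $a\varrho=2$ for non-Poisson laws, and the exact exponent for general links with $2<a\varrho<\infty$. Informative visit times and unbounded curves would also need new arguments.

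## Appendix. Proofs

Positive constants $c$ and $C$ may change from line to line. We write $\mathbb E_N$ and $P_N$ for conditioning on $N_1,\dots,N_n$, and set

$$
S_{d,m}(\theta)=\mathbb E\big[B_m(\eta_\theta)\{Y-F(\eta_\theta)\}Z^{\otimes d}\big].
$$

A *polynomial* is a variable $\langle H,Z^{\otimes d}\rangle$ with $H\in\mathcal H^{\otimes d}$. The first coordinate of $Z$ is $1$, so degree $d$ includes all lower degrees and $\|S_{d,m}(\theta)\|$ is nondecreasing in $d$. Since $Z$ is bounded and determines $X$, polynomials are dense in $L^2(P_X)$.

### A.1. Proof of Theorem 1

**Lemma 1.** *If $n_d\ge1$ and $m=m(d)$, then for each $\theta\in\Theta$,*

$$
\mathbb E_N\|\widehat S_d(\theta)-S_{d,m}(\theta)\|^2\le\kappa^{2d}v_{n,d}^2,
\qquad
\mathbb E_N\sup_\Theta\|\widehat S_d-S_{d,m}\|^2\le C\kappa^{2d}v_{n,d}^2 .
$$

*Proof.* By Assumption 1, $\widehat U_{k,d}(\beta)$ has mean $\mathbb E\{(\int X\beta)^kZ^{\otimes d}\}$ and root mean squared error at most $(Mb)^k\kappa^d/\sqrt{n_{k+d}}$. The same holds for $\widehat V_{k,d}$, with a factor $Y$ in the mean and $M_Y$ in the bound. Since $|\int X\beta|\le Mb<s$, Taylor expansion about $\alpha$ gives $\|\mathbb E_N\widehat S_d-S_{d,m}\|\le\kappa^de_m$ on $\Theta$. Minkowski's inequality proves the first claim.

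For the second, cover $\Theta$ by finitely many balls with centres in $\Theta$ and radius $\epsilon=(s-Mb)/\kappa$. In a ball whose centre has slope $\beta_*$, write

$$
\beta(T_{ij})W_{ij}=\beta_*(T_{ij})W_{ij}+\langle(0,\beta-\beta_*),Z_{ij}\rangle
$$

and expand the product in $\widehat U_{k,d}-\mathbb E_N\widehat U_{k,d}$. A term with $l$ factors of the second kind is the contraction of $(0,\beta-\beta_*)^{\otimes l}$ with a centred average that does not depend on $\beta$. This average has root mean square at most $(Mb)^{k-l}\kappa^{l+d}/\sqrt{n_{k+d}}$.

By the binomial theorem, the supremum over the ball has root mean square at most $s^k\kappa^d/\sqrt{n_{k+d}}$. Treat $\widehat V_{k,d}$ likewise, and sum over $k$ and over the balls. ∎

Under $H_0$, every $S_{d,m}$ vanishes at the true parameter. Thus $\mathbb E_NT_n\le\sum_d2^{-d}\le1$, and Markov's inequality gives the level.

Let $\mu_d=\inf_{m,\theta}\|S_{d,m}(\theta)\|$. If $n_d\ge1$ and $T_n\le1/q$, then

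$$
\mu_d\le\sup_\Theta\|\widehat S_d-S_{d,m(d)}\|+(2^d/q)^{1/2}\kappa^dv_{n,d}.
$$

When $\mu_d>0$, Lemma 1 therefore gives

$$
P_N(T_n\le1/q)\le C_d\,v_{n,d}^2/\mu_d^2 . \tag{5}
$$

If $N$ has unbounded support, then $v_{n,d}\to0$ almost surely. It remains to show that some $\mu_d$ is positive under $H_1$.

Otherwise, choose $(m_d,\theta_d)$ with $\|S_{d,m_d}(\theta_d)\|\le1/d$. Along a subsequence, $\theta_d\to\theta\in\Theta$ and $B_{m_d}\to B>0$ uniformly on $I$. By monotonicity in $d$, the variable $B(\eta_\theta)\{\mathbb E(Y\mid X)-F(\eta_\theta)\}$ is orthogonal to all polynomials. It therefore vanishes, which contradicts $H_1$. ∎

### A.2. Proof of Theorem 2

**Lemma 2.** *Let Assumption 3 hold and let $g$ be nonlinear. There are $d$ and $c>0$ such that $\mu_d\ge c\delta$ under $P_\delta$ for all small $\delta>0$.*

*Proof.* Let $g^\perp\ne0$ be the residual of $g$ after projection on the closure of $\{\eta_\theta:\theta\in\mathcal H\}$. Choose a polynomial $h_1$ with $\mathbb E\{h_1g^\perp\}=1$. By Assumption 3, the polynomial $h_0=h_1-\langle\theta_{h_1},Z\rangle$ satisfies

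$$
\mathbb E\{h_0Z\}=0,\qquad \mathbb E\{h_0g\}=1 .
$$

Put $w_m=B_mF'$ and fix $\epsilon>0$. The functions $1/w_m$ are bounded in $C^3(I)$, hence precompact in $C^2(I)$. There is thus a finite set of univariate polynomials that contains, for each $m$, some $p$ with $\|pw_m-1\|_{C^2(I)}\le\epsilon$. Choose $d>\deg h_0+\deg p$ for all these $p$. Below, constants do not depend on $m$, $\theta$ or $\delta\le1$, and only $C_\epsilon$ depends on $\epsilon$.

Fix $m$ and $\theta$, and write

$$
\mu=\|S_{d,m}(\theta)\|,\qquad \zeta=\eta_\theta-\eta_0,\qquad \sigma=\|\Gamma(\theta-\theta_0)\| .
$$

By the mean value theorem,

$$
r:=B_m(\eta_\theta)\{F(\eta_0+\delta g)-F(\eta_\theta)\}=\tilde w\,(\delta g-\zeta),
$$

where $c\le\tilde w\le C$ and $|\tilde w-w_m(\eta_0)|\le C(\delta+|\zeta|)$. Since $S_{d,m}(\theta)=\mathbb E\{rZ^{\otimes d}\}$,

$$
C\mu\ge-\mathbb E\{r\zeta\}\ge c\,\mathbb E\zeta^2-C\delta(\mathbb E\zeta^2)^{1/2}.
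$$

Hence $\mathbb E\zeta^2\le C(\mu+\delta^2)$.

Let $h$ be either $h_0$ or $\langle u,Z\rangle$ with $\|u\|=1$. Then $|\mathbb E\{r\,p(\eta_0)h\}|\le C_\epsilon\mu$. With $\chi=(pw_m-1)(\eta_0)$, we have

$$
|r\,p(\eta_0)-(1+\chi)(\delta g-\zeta)|\le C_\epsilon(\delta^2+\zeta^2).
$$

As a function of $Z$, the product $\chi h$ has $C^2$ norm at most $C\epsilon$. Assumption 3 gives

$$
|\mathbb E\{\chi h\zeta\}|=|\langle\theta_{\chi h},\Gamma(\theta-\theta_0)\rangle|\le C\epsilon\sigma .
$$

Combining these bounds,

$$
|\delta\,\mathbb E\{hg\}-\mathbb E\{h\zeta\}|\le\mathcal E:=C_\epsilon(\mu+\delta^2)+C\epsilon(\delta+\sigma).
$$

The choice $h=h_0$ gives $\delta\le\mathcal E$, and the supremum over $u$ gives $\sigma\le\kappa\delta+\mathcal E$. Thus $\delta+\sigma\le C\mathcal E$. For $\epsilon$ small enough, the last term of $\mathcal E$ can be absorbed, leaving $\delta\le C_\epsilon(\mu+\delta^2)$. This proves the lemma. ∎

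By (5) and Lemma 2, it suffices to show that $v_{n,d}=O_P(n^{-\gamma})$ for each fixed $d$. Since $n_k$ is binomial, $\mathbb E(1+n_k)^{-1}\le(n\pi_k)^{-1}$. For $0<\gamma\le1/2$, it follows that

$$
\mathbb E\{\max(1,n_k)^{-1/2}\}\le\min\Big\{1,\sqrt{\tfrac{2}{n\pi_k}}\Big\}\le\Big(\frac2{n\pi_k}\Big)^{\gamma}. \tag{6}
$$

For (a) and (b), use a constant sequence with $|A|+|B|\le Ce^{\tau|z|^p}$. For any $\tau'>\tau$, Cauchy's estimate gives

$$
c_k:=c_{m,k}\le C(e\tau'p/k)^{k/p}\qquad(k\ge1).
$$

On $\{n_d\ge1\}$, whose probability tends to one, the choice $m=\max_iN_i-d$ shows that

$$
v_{n,d}\le\sum_{k\ge0}c_ks^k\max(1,n_{k+d})^{-1/2}.
$$

By (6), it is enough that $\sum_kc_ks^k\pi_{k+d}^{-\gamma}<\infty$.

In (a), choose $p>\varrho$ with $a\gamma p<1$. The $k$th term is at most $k^{(a\gamma-1/p+o(1))k}$, so the series converges.

In (b), take $p=2$, $\gamma=1/2$ and $\tau(F)<\tau<\tau'$ with $2\tau's^2<\nu$. Since $\pi_k\ge e^{-\nu}\nu^k/k!$, the $k$th root of the $k$th term has upper limit at most $(2\tau's^2/\nu)^{1/2}<1$.

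In (c), use the Padé sequence with $m=\lfloor\log n/\{(a+2)\log\log n\}\rfloor$. Then $m^m=n^{1/(a+2)+o(1)}$ and $n\pi_{m+d}\to\infty$. By (3) and (6), $v_{n,d}$ is of stochastic order at most

$$
C^mm^{-2m}+n^{-1/2}m^{(a/2-1+o(1))m}=n^{-2/(a+2)+o(1)} .\qquad ∎
$$

### A.3. Proofs of Theorem 3 and Corollary 1

We first show that any powerful test yields an approximate representation of the link. The separation step is a convex duality argument of the kind used by Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Its root-$n$ limit is related to local overidentification (Chen and Santos, 2018).

Expectations are now taken under $P_0$. The law of $(X,O)$ under $P_\delta$ has density $1+\ell_\delta$, where

$$
\ell_\delta=\frac{\{F(\eta_0+\delta g)-F(\eta_0)\}\{Y-F(\eta_0)\}}{F(\eta_0)\{1-F(\eta_0)\}} .
$$

Let $\Delta(\delta)$ be the $L^2$ distance from $\mathbb E\{\ell_\delta\mid O\}$ to the convex set

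$$
\mathcal K=\big\{\mathbb E\{f(X)\mid O\}:\ |f|\le1/2,\ \mathbb Ef=0\big\}.
$$

The observed densities of the laws in $\mathcal N$ are at least $1/2$. Hence the infimum of the observed $\chi^2$ divergence of $P_\delta$ from these laws is at most $2\Delta(\delta)^2$. Tensorization gives

$$
\operatorname{Adv}_n(\delta)\le\tfrac12\big\{e^{2n\Delta(\delta)^2}-1\big\}^{1/2}. \tag{7}
$$

**Lemma 3.** *Let Assumption 4 hold and let $G$ be entire. If $\delta$ is small and $\Delta(\delta)>0$, there are entire functions $A,B$ and an interval $J\subset I$ of length $|J_0|$ such that*

$$
\int_J|B|=1,\qquad \int_J|FB-A|\le C\delta,
$$

$$
|A(z)|+|B(z)|\le\frac{C\delta}{\Delta(\delta)}\,G\{1+\Lambda(|z|+C)^2\}^{1/2}.
$$

*The constant $C$ does not depend on $\delta$.*

*Proof.* Write $\Delta=\Delta(\delta)$. Projection on the closure of $\mathcal K$ gives $h(O)$ with $\mathbb Eh=0$, $\mathbb Eh^2=1$ and $\mathbb E\{h(\ell_\delta-f)\}\ge\Delta$ for every $f$ in the definition of $\mathcal K$.

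As $Y$ is binary, we can write $\mathbb E\{h\mid X,Y\}=YB_h(X)-A_h(X)$. Put $H=\mathbb E\{h\mid X\}=F(\eta_0)B_h-A_h$, and choose $f=(\operatorname{sgn}H-\mathbb E\operatorname{sgn}H)/4$. Then

$$
\Delta+\tfrac14\mathbb E|H|\le\mathbb E\{h\ell_\delta\}=\mathbb E\big[\{F(\eta_0+\delta g)-F(\eta_0)\}B_h\big]\le C\delta\,\mathbb E|B_h| .
$$

Let $\sigma(X^0)^2=\mathbb E\{h^2\mid X^0\}$. Since $\mathbb E\sigma(X^0)\le1$, there is a value $x^0$ at which

$$
\tfrac12\Delta\,\sigma(x^0)+\tfrac14\mathbb E\{|H|\mid X^0=x^0\}<C\delta\,\mathbb E\{|B_h|\mid X^0=x^0\}. \tag{8}
$$

Choose $u_0\in J_0$ such that $x=x^0+u_0\phi$ satisfies $\|x\|_\infty\le M_0$ and $\mathbb E\{h^2\mid X=x\}\le\sigma(x^0)^2$.

Let $Q_x$ be the law of $(N,(T_j,W_j)_{j\le N})$ given $X=x$. The density of $Q_{x+\xi\phi}$ with respect to $Q_x$ is

$$
L_\xi=\prod_{j\le N}\Big\{1+\xi\frac{W_j\phi(T_j)}{M^2+W_jx(T_j)}\Big\}.
$$

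This formula makes sense for every complex $\xi$. Under $Q_x$, the fraction has mean zero and variance $\int\phi^2/(M^2-x^2)\le\Lambda$. Therefore

$$
\int|L_\xi|^2dQ_x\le G(1+\Lambda|\xi|^2).
$$

For $y\in\{0,1\}$, the function $\xi\mapsto\int h(y,\cdot)L_\xi\,dQ_x$ is a series of polynomials indexed by the value of $N$. By the Cauchy–Schwarz inequality and Assumption 4(a), the series converges locally uniformly, and its modulus is at most $C\sigma(x^0)G(1+\Lambda|\xi|^2)^{1/2}$.

Thus $A_h$ and $B_h$, restricted to the line $x+\xi\phi$, extend to entire functions of $z=\eta_0(x)+\xi$. Take $J=\eta_0(x^0)+J_0$ and divide both functions by $\int_J|B_h|$, which is positive by (8). The claims follow from (8) and the bounds on the density of $U$. ∎

*Proof of Theorem 3.* By (7), the ratio $\delta_n/\Delta(\delta_n)$ is bounded along a subsequence of $\delta_n=cn^{-1/2}$. The pairs from Lemma 3 are then locally uniformly bounded. By Montel's theorem, we may assume that they converge locally uniformly and that their intervals converge to an interval $J$.

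The limit satisfies (4), $\int_J|B|=1$ and $FB=A$ on $J$. By analyticity, $FB=A$ on $\mathbb R$, so the limit is a representation.

If $N$ has tail index $a>0$, the coefficient formula for the order of an entire function gives

$$
G(x)\le C\exp(x^{1/a'})\qquad(x\ge0,\ 0<a'<a). \tag{9}
$$

Then (4) implies $\varrho\le2/a$, which proves (a). In the Poisson case $G(1+x)=e^{\nu x}$, so (4) implies $\tau(F)\le\nu\Lambda/2$. This proves (b). ∎

*Proof of Corollary 1.* The first claim is Theorem 2(b). For the second, choose $\theta_0\in\Theta$ with $\|\beta_0\|_{L^2}=b$. Let $\phi=\beta_0/b^2$ and $X=U\phi$, with $U$ uniform on $[-\epsilon,\epsilon]$, and use the errors of Assumption 4. As $\epsilon\to0$, $\Lambda\to(Mb)^{-2}$. Theorem 3(b) therefore applies for small $\epsilon$. ∎

### A.4. Proof of Theorem 4

The pairs from Lemma 3 may now be unbounded, so Montel's theorem does not apply. We instead telescope their quotients on suitable circles, as in the theory of rapid rational approximation (Gonchar, 1972). Write $\|f\|_r=\max_{|z|\le r}|f(z)|$.

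**Step 1: an interpolation inequality.** Let $J\subset I$ be an interval of length $|J_0|$. For entire $f$, integers $k\ge1$ and $1\le r\le R$,

$$
\|f\|_r\le(Cr)^k\Big\{\int_J|f|+R^{-k}\|f\|_R\Big\}. \tag{10}
$$

This is trivial unless $R/r$ exceeds a large constant. In that case, let $p$ be the Taylor polynomial of $f$ of degree $k-1$. Cauchy's estimate gives $\|f-p\|_{r'}\le2(r'/R)^k\|f\|_R$ for $r'\le R/2$. Expansion in the Legendre polynomials of $J$ gives $\|p\|_r\le(Cr)^k\int_J|p|$. Using the first bound with $r'=r$ and with $r'=\max I$ yields (10).

**Step 2: a sequence of approximate representations.** Suppose that $\liminf_n\operatorname{Adv}_n(cn^{-\gamma})>0$. By (7), $\Delta(cn^{-\gamma})\ge c'n^{-1/2}$ for all large $n$.

Apply Lemma 3 at the sample sizes $\lceil\exp(e^{\sqrt j})\rceil$, and let $t_j$ be their logarithms. Then

$$
t_{j+1}/t_j\to1,\qquad \sum_j(\log t_j)^{-4}<\infty .
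$$

If $F$ is entire, put $\Psi=F$. If $F$ omits $w\in\mathbb C$, put $\Psi=1/(F-w)$ and replace each pair $(A,B)$ by $(B,A-wB)$. In both cases $\Psi$ is entire. We obtain pairs $(A_j,B_j)$ and intervals $J_j$ such that, with $E_j=\Psi B_j-A_j$ and $j$ large,

$$
c\le\int_{J_j}|B_j|\le C,\qquad \int_{J_j}|E_j|\le Ce^{-\gamma t_j}.
$$

Fix $0<\omega<a/2$. By (9),

$$
|A_j(z)|+|B_j(z)|\le e^{(1/2-\gamma+o(1))t_j}\qquad\text{for }|z|\le t_j^\omega. \tag{11}
$$

Apply (10) with fixed $r<R$ and $k=\lceil t_j/(2\log R)\rceil$. Letting $j\to\infty$ and then $R\to\infty$ shows that, for every fixed $r$,

$$
\|E_j\|_r\le e^{(-\gamma+o(1))t_j},\qquad \|B_j\|_r\le e^{o(t_j)}. \tag{12}
$$

**Step 3: consecutive pairs nearly agree on large discs.** Fix $0<\lambda<\gamma/(1-\gamma)$, so that $\lambda<1$, and define $\epsilon>0$ by $4\epsilon=\gamma-\lambda(1-\gamma)$. Put

$$
D_j=A_{j+1}B_j-A_jB_{j+1}=B_{j+1}E_j-B_jE_{j+1}.
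$$

By (12), $|D_j|\le e^{(-\gamma+o(1))t_j}$ on $I$. By (11), $|D_j|\le e^{(1-2\gamma+o(1))t_j}$ on $|z|\le t_j^\omega$. Now use (10) with $R=t_j^\omega$ and $k=\lceil(1-\gamma)t_j/\log R\rceil$. This gives

$$
|D_j(z)|\le e^{(-4\epsilon+o(1))t_j}\qquad\text{for }|z|\le2t_j^{\lambda\omega}. \tag{13}
$$

**Step 4: the denominators are not small on most circles.** We claim that for large $j$, uniformly over $1+\max I\le r_0\le t_j^{\lambda\omega}$,

$$
\frac1{r_0}\operatorname{Leb}\Big\{r\in[r_0,2r_0]:\min_{|z|=r}|B_j(z)|<e^{-\epsilon t_j}\Big\}\le\frac C{(\log t_j)^4}. \tag{14}
$$

Write $t=t_j$, and choose $x\in J_j$ with $|B_j(x)|\ge c$. Put $R=t^{\omega'}$, where $\lambda\omega<\omega'<\omega$. By (11) and Jensen's formula centred at $x$, the function $B_j$ has at most $Ct/\log t$ zeros $\zeta$ in $|z|<R$, counted with multiplicity. Factor

$$
B_j(z)=Q(z)\prod_\zeta\frac{R(z-\zeta)}{R^2-\bar\zeta z}.
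$$

The function $t-\log|Q|$ is nonnegative and harmonic in $|z|<R$, and is at most $t+C$ at $x$. Since $r_0/R\to0$, Harnack's inequality gives $\log|Q(z)|\ge\log|Q(x)|-o(t)$ for $|z|\le2r_0$.

On $|z|=r$, the modulus of each factor in the product, divided by its modulus at $x$, is at least $\big|r-|\zeta|\big|/\{3(r_0+|\zeta|)\}$. Consequently,

$$
\min_{|z|=r}\log|B_j(z)|\ge-o(t)-\sum_\zeta\log^+\frac{r_0+|\zeta|}{\big|r-|\zeta|\big|}.
$$

In $L^4([r_0,2r_0],dr/r_0)$, each summand has norm bounded by an absolute constant. The sum thus has norm at most $Ct/\log t$, and Markov's inequality proves (14).

**Step 5: telescoping.** Take $j$ large and $r_0=t_j^{\lambda\omega}$. The bounds in (14) are summable. Hence there is one $r\in[r_0,2r_0]$ such that $|B_i|\ge e^{-\epsilon t_i}$ on $|z|=r$ for every $i\ge j$.

On this circle $A_i/B_i\to\Psi$, by (12) and $\epsilon<\gamma$. By (11) and (13),

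$$
|\Psi|\le\Big|\frac{A_j}{B_j}\Big|+\sum_{i\ge j}\frac{|D_i|}{|B_iB_{i+1}|}\le e^{t_j}+\sum_{i\ge j}e^{-\epsilon t_i}\le2e^{t_j}.
$$

By the maximum principle, $|\Psi|\le2e^{t_j}$ on $|z|\le t_j^{\lambda\omega}$. Since $t_{j+1}/t_j\to1$, the order of $\Psi$ is at most $1/(\lambda\omega)$.

Either $(\Psi,1)$ or $(1+w\Psi,\Psi)$ represents $F$, so $\varrho\le1/(\lambda\omega)$. Letting $\lambda\uparrow\gamma/(1-\gamma)$ and $\omega\uparrow a/2$ gives

$$
\varrho\le\frac{2(1-\gamma)}{a\gamma}.
$$

This is equivalent to $\gamma\le2/(2+a\varrho)$, contrary to the hypothesis. ∎

### A.5. Proofs of Proposition 1 and the remarks

*Proof of Proposition 1.* From

$$
\Phi(z)=\frac12+\frac z{\sqrt{2\pi}}\int_0^1e^{-x^2z^2/2}dx
$$

we obtain $|\Phi(z)e^{z^2/4}|\le(1+|z|)e^{|z|^2/4}$. The choice $B(z)=e^{z^2/4}$ therefore gives $\tau(\Phi)\le1/4$.

Conversely, suppose that a representation satisfies $|A|+|B|\le Ce^{\tau|z|^2}$ with $\tau<1/4$. For real $y$ with $|y|\ge1$, we have $|\Phi(iy)|\ge(2\pi)^{-1/2}e^{(|y|-1)^2/2}$. Hence

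$$
|B(iy)|\le Ce^{(\tau-1/2)y^2+|y|}.
$$

Define the entire function $Q$ by $Q(z^2)=B(z)B(-z)B(iz)B(-iz)$. It has exponential type, and $|Q(x)|\le Ce^{(4\tau-1)|x|+2\sqrt{|x|}}$ on $\mathbb R$.

The Fourier transform of $Q$ is real analytic by this decay, and compactly supported by the Paley–Wiener theorem. It must vanish, so $B\equiv0$, a contradiction. ∎

*Proof of Remark 1.* If $X$ has finite rank, $\Gamma$ is invertible on the finite-dimensional span of the support of $Z$. This span contains $\mathbb E\{f(Z)Z\}$, which proves the first claim.

For the second, let $\psi_j$, $j\ge0$, be the orthonormal cosine basis. Integration by parts gives $\int\psi_j(t)K_t\,dt=\psi_j/(1+\pi^2j^2)$. Thus $Z=u_*+\sum_jz_ju_j$ for an orthonormal system $u_*,u_0,u_1,\dots$, where the $z_j$ are independent and centred, with $|z_j|\le C/(1+j)$. The operator $\Gamma$ is diagonal in this system.

When $\mathbb Ez_j^2>0$, Taylor expansion in $z_j$ about zero and independence give

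$$
\Big|\frac{\mathbb E\{f(Z)z_j\}}{\mathbb Ez_j^2}-\mathbb E\,\partial_jf(Z)\Big|\le\frac{C\|f\|_{C^2}}{1+j}.
$$

These ratios, together with $\mathbb Ef(Z)$, are the coordinates of $\theta_f$. Their $\ell^2$ norm is at most $C\|f\|_{C^2}$. ∎

*Proof of Remark 2.* Start from $P_\delta$ or a law in $\mathcal N$, and split $[0,1]$ into $k$ equal cells. Given $X$, let $\widetilde X$ take independent values $\pm M$ on the cells, with means equal to the cell averages of $X$. Generate the response from the same regression formula evaluated at $\widetilde X$, and observe $\widetilde X(T_j)$ without error.

As $k\to\infty$, the cell averages converge to $X$ in $L^1$, and the visits fall in distinct cells with probability tending to one. Also $\eta_0(\widetilde X)-\eta_0(X)\to0$ in probability, so the two responses can be coupled to agree with probability tending to one. The observed law therefore converges in total variation to the original one.

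For fixed $n$, a test with level $q$ for error-free data consequently has level $q$ on $\mathcal N$. For large enough $k=k_n$, its power at the error-free alternative is within $1/n$ of its power at $P_\delta$. ∎
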